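\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dg}{\operatorname{dg}}

\title{An Exact and Efficient Test for Endogeneity of Spatial Weights Matrices in Spatial Dynamic Panel Data Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I construct a permutation score test for endogeneity of the weights matrices in a spatial dynamic panel with two-way fixed effects. The robust Rao's score test of Lee (2022) is justified asymptotically, for long panels with normal errors and with spatial and dynamic coefficients of order $(nT)^{-1/2}$. The new test keeps its level in every sample with $n\ge4$ and $T\ge2$, for arbitrary coefficients, arbitrary weights and unknown unit-specific error distributions. I derive its local power as $n\to\infty$ with no restriction on $T$. In Lee's setting this power equals that of her test. For fixed coefficients it attains a Gaussian maximin bound whenever $T\to\infty$, at any rate. An example shows that a fixed spatial coefficient can drive the size of the earlier test to one.
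\end{abstract}

\section{Introduction}

Spatial weights are often built from trade, income or other economic variables. Shocks to these variables may be related to shocks to the outcome, and methods that take the weights as given are then invalid. A test of exogeneity is therefore a natural first step.

Qu and Lee (2015) described this endogeneity by a control function with a coefficient $\delta$. Cheng and Lee (2017) and Bera, Do\u{g}an and Ta\c{s}p\i nar (2018) tested for it in cross sections. Qu, Lee and Yu (2017) extended the model to spatial dynamic panel data (SDPD). Their likelihood theory supports Wald and conditional Lagrange multiplier tests, but it needs identically distributed errors, a stable process, and $n/T^3\to0$ and $T/n^3\to0$ for its bias correction.

The closest work is Lee (2022). Let $\eta$ collect the coefficients of the spatial, time and space-time lags. She adjusts the score for $\delta$ in the manner of Bera and Yoon (1993). Her Proposition 4 states that the resulting statistic $RS^*_\delta$ has a $\chi^2_p(\varphi_2)$ limit under $\delta_0=\zeta/\sqrt{nT}$, where
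\begin{equation}\label{phi2}
\varphi_2=\zeta'\big(I_{\delta\cdot\omega}-I_{\delta\eta\cdot\omega}I_{\eta\cdot\omega}^{-1}I_{\delta\eta\cdot\omega}'\big)\zeta
\end{equation}
and the blocks are those of the information matrix after the remaining parameters $\omega$ are partialled out. It assumes iid normal errors, $T\to\infty$, a finite limit of $n/T$, and $\eta_0=O((nT)^{-1/2})$.

I strengthen this result in three ways. First, the level of the new test holds in finite samples, for every $\eta_0$ and without any moment condition (Proposition 1). Second, under boundedness and identification conditions, its local power is noncentral chi-square for fixed $\eta_0$, heteroskedastic nonnormal errors and any $T\ge2$ (Proposition 2). Third, exactness costs no asymptotic power: the noncentrality equals $\varphi_2$ in Lee's setting, and it is maximin optimal in long Gaussian panels with fixed $\eta_0$ (Proposition 3). The restriction on $\eta_0$ cannot be removed from her own test (Proposition 4).

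Several ingredients are borrowed. Maximizing a $p$-value over a confidence set is due to Dufour (1990) and Berger and Boos (1994); see Dufour (2006) for Monte Carlo tests with nuisance parameters. Chaudhuri and Zivot (2011) combine such a first step with the orthogonal score of Neyman (1959) to avoid losing power in asymptotic GMM inference. Spector, Barber and Cand\`es (2025) form panel residuals within groups so that they inherit the invariance of the errors. Guo, Toulis and Wang (2026) give exact tests for regression under multi-way clustering, and Picchetti (2026) combines time permutations with confidence-set $p$-values for an autoregressive instrument. The centering of my scores parallels the adjusted quasi scores of Yang (2018) and Li and Yang (2020) for exogenous weights. For short panels with endogenous weights, Kuersteiner and Prucha (2020) provide asymptotic GMM inference.

The difficulty here is that the efficient score depends on all $n+T$ fixed effects and contains a quadratic form in the errors of neighbors. The permutations must leave estimates of the effects unchanged, and they must still randomize that quadratic form. Random groups of units, one of which is never permuted, achieve both.

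Section 2 gives the model and Section 3 the scores. Section 4 defines the test and states the results. Section 5 discusses computation, Section 6 gives the example, and Section 7 concludes. All proofs are in the Appendix.

\section{Model specification}

For $t=1,\dots,T$, let
\begin{align}
Y_{nt}&=\lambda_0W_{nt}Y_{nt}+\gamma_0Y_{n,t-1}+\rho_0W_{n,t-1}Y_{n,t-1}+X_{1nt}\beta_0+c_{n1}+a_{t1}1_n+V_{nt},\label{model}\\
Z_{nt}&=Z_{n,t-1}\kappa_0+X_{2nt}\Gamma_0+c_{n2}+1_na_{t2}'+\varepsilon_{nt},\qquad V_{nt}=\varepsilon_{nt}\delta_0+\xi_{nt}.\nonumber
\end{align}
Here $Y_{nt}$ is $n\times1$, $Z_{nt}$ is $n\times p$, and $X_{1nt}$ has $k_1\ge1$ columns. The matrix $W_{nt}$ is an observed function of $Z_{nt}$, and the initial values are observed. The null hypothesis is $H_0:\delta_0=0$.

Put $L=nT$, $\eta=(\lambda,\gamma,\rho)'$ and $\theta=(\eta',\beta')'\in\mathbb R^d$, where $d=3+k_1$. Stack the periods into $Y,X,V,\varepsilon,\xi$, with $X$ formed from $X_{1nt}$, and let $f$ stack $c_{n1}+a_{t1}1_n$. The three stacked lags in \eqref{model} are $R_j=W_{jL}Y+\ell_j$, $j=1,2,3$. The matrix $W_{1L}$ has diagonal blocks $W_{nt}$, while $W_{2L}$ and $W_{3L}$ have subdiagonal blocks $I_n$ and $W_{nt}$. The vectors $\ell_j$ carry the initial values. Define
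\[
R=(R_1,R_2,R_3,X),\qquad U(\theta)=Y-R\theta,\qquad S(\eta)=I_L-\textstyle\sum_{j\le3}\eta_jW_{jL},
\]
so that $U(\theta_0)=f+V$.

Let $\mathcal Z$ be the $\sigma$-field generated by all $Z_{nt}$, $W_{nt}$, $\varepsilon_{nt}$, $X_{1nt}$, $X_{2nt}$, the fixed effects and the initial values. Let $\hat\varepsilon$ be the $L\times p$ least squares residual of the $Z$ equation with two-way effects. Let $H$ be an observed $\mathcal Z$-measurable instrument matrix with a fixed number of columns, for example $(W_{1L}X,W_{2L}X,W_{3L}X,X)$. The finite-sample result needs only two assumptions.

\begin{assumption}
Given $\mathcal Z$, the vectors $(\xi_{i1},\dots,\xi_{iT})$, $i=1,\dots,n$, are independent, and each is exchangeable.
\end{assumption}

\begin{assumption}
$n\ge4$, $T\ge2$, and $\theta_0$ lies in a known set $\Theta$, which may be all of $\mathbb R^d$.
\end{assumption}

The remaining assumptions serve only to compute power. Write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|a|_4=(L^{-1}\sum_la_l^4)^{1/4}$. A sequence of matrices is \emph{UB} if its absolute row and column sums are uniformly bounded. The letters $c$ and $C$ denote positive constants. Parameters may vary with $n$. Bounds on $\mathcal Z$-measurable quantities need hold only with probability tending to one, and their limits are nonrandom limits in probability.

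\begin{assumption}
$n\to\infty$, and $T=T_n\ge2$ is any sequence. Given $\mathcal Z$, the $\xi_{it}$ are independent and, for each $i$, identically distributed over $t$. They have mean zero, variances $\sigma_i^2\ge c$, and absolute moments of some order above four bounded by $C$.
\end{assumption}

\begin{assumption}
The $W_{jL}$ and $S(\eta_0)^{-1}$ are UB, and $\|\theta_0\|\le C$. The vectors $f$ and $\ell_j$ and the columns of $X,\varepsilon,\hat\varepsilon,H$ satisfy $|\cdot|_4\le C$.
\end{assumption}

No lattice, distance cutoff or Lipschitz condition is imposed on the weights. When $T$ is bounded, Assumption 4 also permits unit and explosive roots.

\section{Score functions}

Choose an integer $m$ with $2\le m\le n/2$. Independently of the data, partition the units uniformly at random into $b=\lfloor n/m\rfloor-1$ groups of size $m$ and a \emph{pilot group} of size $n_0\in[m,2m)$. Let $1_0$ be the indicator vector of the pilot group. Let $C_n$ be the projection that subtracts the group mean in each of the $b$ groups and sets the pilot coordinates to zero. With $J_k=I_k-1_k1_k'/k$, put
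\[
J_L=J_T\otimes J_n,\quad Q=J_T\otimes I_n,\quad P=I_L-Q,\quad J=J_T\otimes C_n,\quad F=P+J_T\otimes(1_n1_0'/n_0).
\]
Thus $J$ removes the fixed effects and $F$ estimates them.

Consider the $L\times L$ permutation matrices $\pi$ that leave the pilot group fixed and reorder the periods in each other group. All units of a group share one reordering, and different groups have separate reorderings. These matrices form a finite group $\Pi$. Write $E_\pi$ for the average over $\Pi$. From the definitions,
\begin{equation}\label{id}
Jf=0,\qquad Ff=f,\qquad \pi J=J\pi,\qquad F\pi=F,\qquad E_\pi[\pi J]=0 .
\end{equation}

I index the coordinates of $(\theta',\delta')'$ by $j=1,\dots,d+p$. For $j\le3$, put
\[
G_j(\theta)=W_{jL}S(\eta)^{-1},\qquad x_j(\theta)=\ell_j+G_j(\theta)\big(X\beta+\textstyle\sum_{k\le3}\eta_k\ell_k\big).
\]
For $j>3$, put $G_j=0$ and let $x_j$ run through the columns of $(X,\hat\varepsilon)$. Then $R_j=x_j+G_jU(\theta)$ for $j\le d$ whenever $S(\eta)$ is invertible. Throughout, an inverse that does not exist is read as the Moore--Penrose inverse.

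Let $G_j[i,i']$ be the $T\times T$ submatrix of $G_j$ for units $i$ and $i'$. Let $\widetilde\Gamma_j$ be the $n\times n$ matrix with entry $\tr(J_TG_j[i,i'])/(T-1)$ when $i$ and $i'$ are in the same group, and zero otherwise. Let $\Gamma_j$ be its diagonal part, and put
\[
A_j=J(G_j-I_T\otimes\widetilde\Gamma_j)J,\qquad \dot G_j=G_j-I_T\otimes\Gamma_j,\qquad M_j=Q\dot G_j .
\]

Set $\pi_0=I_L$. Given the partition, draw $\pi_1,\dots,\pi_N$ uniformly from $\Pi$, independently of each other and of the data. With $e=JU(\theta)$ and $q_j=x_j+G_jFU(\theta)$, the \emph{permuted scores} are
\begin{equation}\label{score}
s_j^r(\theta)=q_j'\pi_re+(\pi_re)'A_j(\pi_re),\qquad r=0,\dots,N .
\end{equation}
Subscripts $\theta$ and $\delta$ denote the first $d$ and the last $p$ rows of a vector or matrix.

\section{The Exact Rao's Score Test for Endogeneity of Spatial Weights Matrices}

Let $\hat\sigma_i^2=\sum_te_{it}^2/(T-1)$ and $\hat\Sigma=I_T\otimes\operatorname{diag}(\hat\sigma_i^2)$. Estimate the negative Jacobian of the scores by the $(d+p)\times d$ matrix
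\[
\hat D_{jk}(\theta)=L^{-1}\big\{q_j'Jq_k+\tr[(M_j+QM_j')G_k\hat\Sigma]\big\}.
\]
With $\hat K=\hat D_\delta\hat D_\theta^{-1}$, define
\[
t^r(\theta)=\frac{s^r_\delta-\hat Ks^r_\theta}{\sqrt L},\qquad
\hat\Omega(\theta)=\frac1{N+1}\sum_{r=0}^Nt^rt^{r\prime},\qquad
RS^r(\theta)=t^{r\prime}\hat\Omega^{-1}t^r .
\]
As a first-step moment, choose in advance either $g^r(\theta)=H'\pi_re$ or $g^r(\theta)=s^r_\theta(\theta)$. Put
\[
p_1(\theta)=\frac{\#\{0\le r\le N:\|g^r(\theta)\|\ge\|g^0(\theta)\|\}}{N+1},\qquad
p_2(\theta)=\frac{\#\{0\le r\le N:RS^r(\theta)\ge RS^0(\theta)\}}{N+1}.
\]
Fix $0<\alpha_n<\alpha<1$ and let $\mathcal C=\{\theta\in\Theta:p_1(\theta)>\alpha_n\}$. \emph{The test rejects when}
\begin{equation}\label{test}
p^*:=\alpha_n+\sup_{\theta\in\mathcal C}p_2(\theta)\le\alpha ,
\end{equation}
where the supremum over an empty set is zero.

\begin{proposition}
Under Assumptions 1 and 2 and $H_0$, $\Pr(p^*\le\alpha\mid\mathcal Z)\le\alpha$ for every $m$, $N$ and $\alpha_n$.
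\end{proposition}

To describe power, evaluate all matrices at $\theta_0$. Put $\Sigma=I_T\otimes\operatorname{diag}(\sigma_i^2)$ and $\mu_j=x_j+G_jf$, and let $\mu=(\mu_1,\dots,\mu_{d+p})$. Define $\bar s_j(u)=\mu_j'J_Lu+u'M_ju$ and
\[
D_{n,jk}=\frac{\mu_j'J_L\mu_k+\tr[(M_j+M_j')G_k\Sigma]}L\ \ (k\le d),\qquad
\Upsilon_n=\frac{\Var(\bar s(\xi)\mid\mathcal Z)}L,\qquad \Psi_n=\frac{\mu'J_L\varepsilon}L .
\]
None of these depends on the partition.

\begin{assumption}
$\alpha_n\to0$, $N\alpha_n\to\infty$ and $\tau/\alpha_n\to0$, where $\tau=1/m+m/n$.
\end{assumption}

One such choice is $m=\lfloor\sqrt n\rfloor$, $\alpha_n=\alpha n^{-1/4}$ and $N\ge n$.

\begin{assumption}
$(D_n,\Upsilon_n,\Psi_n)\to(D,\Upsilon,\Psi)$. The matrices $D_\theta$ and $\Omega=(-K,I_p)\Upsilon(-K,I_p)'$ are nonsingular, where $K=D_\delta D_\theta^{-1}$.
\end{assumption}

\begin{assumption}
One of the following holds.

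(a) $g^r=H'\pi_re$, and $\|H'J_L(\mu_1,\dots,\mu_d)h\|\ge cL\|h\|$ for all $h\in\mathbb R^d$. The set $\Theta$ is arbitrary.

(b) $g^r=s_\theta^r$ and $X'J_LX\ge cLI_{k_1}$. The set $\Theta$ is fixed, compact and convex with nonempty interior, and $S(\eta)^{-1}$ is UB uniformly on it. For each $\epsilon>0$ there is $c_\epsilon>0$ such that, with probability tending to one, $\|g^0(\theta)\|\ge c_\epsilon L$ for all $\theta\in\Theta$ with $\|\theta-\theta_0\|\ge\epsilon$.
\end{assumption}

Part (a) is the usual rank condition for instruments. Part (b) needs no instruments. Its last condition is automatic when the range of $\eta$ in $\Theta$ is small (Lemma 5).

\begin{proposition}
Let Assumptions 2--7 hold and $\sqrt L\,\delta_0\to\zeta$. Put $\Lambda=(-K,I_p)\Psi$ and $\varphi=\zeta'\Lambda'\Omega^{-1}\Lambda\zeta$. Let $\mathsf F_p$ be the $\chi^2_p$ distribution function. Then
\[
RS^0(\theta_0)\xrightarrow{d}\chi^2_p(\varphi),\qquad p^*=1-\mathsf F_p\big(RS^0(\theta_0)\big)+o_p(1).
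\]
Hence the rejection probability tends to $\mathcal P(\varphi):=\Pr\{\chi^2_p(\varphi)>\mathsf F_p^{-1}(1-\alpha)\}$. Under $H_0$ it tends to $\alpha$.
\end{proposition}

For the efficiency result, let $\sigma_i=\sigma$ and define the $(d+p)\times(d+p)$ matrix
\[
\mathcal J_{n,jk}=L^{-1}\big\{\mu_j'J_L\mu_k/\sigma^2+\tr[(\dot G_j+\dot G_j')\dot G_k]\big\}.
\]
By \emph{Lee's setting} I mean the hypotheses of Proposition 4 of Lee (2022), together with the conditions implicit there. These are a nonsingular information matrix, a stable $Z$ process, bounded fixed effects, and initial values that have bounded fourth moments and are independent of later errors.

\begin{proposition}
For parts 1 and 2, let Assumptions 2--7 hold with $\xi_{it}\sim N(0,\sigma^2)$, let $T\to\infty$ at any rate, and let $\|\hat\varepsilon-J_L\varepsilon\|^2=o(L)$.
\begin{enumerate}
\item $\mathcal J_n$ has a nonsingular limit $\mathcal J$, and $\varphi=\zeta'\mathcal J^*\zeta$ with $\mathcal J^*=\mathcal J_{\delta\delta}-\mathcal J_{\delta\theta}\mathcal J_{\theta\theta}^{-1}\mathcal J_{\theta\delta}$.

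\item Treat $\mathcal Z$ as given, and let $\Theta$ contain a ball of fixed radius around $\theta_0$. For $\varphi_0>0$, let $\mathcal A_n$ consist of the normal models with parameters $(\delta,\theta,\tilde f,\sigma_1,\dots,\sigma_n)$ such that
\[
L\delta'\mathcal J^*\delta=\varphi_0,\qquad \|\theta-\theta_0\|+|\tilde f-f|_4+\max_i|\sigma_i-\sigma|\le C_0/\sqrt L ,
\]
where $C_0$ is a sufficiently large constant. Every sequence of tests with asymptotic level $\alpha$ at $(0,\theta_0,f,\sigma)$ has $\limsup_n\inf_{\mathcal A_n}\Pr(\text{reject})\le\mathcal P(\varphi_0)$. For the test \eqref{test}, this infimum converges to $\mathcal P(\varphi_0)$.

\item In Lee's setting, Assumptions 1, 3, 4 and 6 hold and $\varphi=\varphi_2$. Assumption 7(b) holds for $\Theta=\{\|\eta\|\le\epsilon_0\}\times\Theta_\beta$, where $\epsilon_0>0$ is a small constant and $\Theta_\beta$ is any closed ball containing $\beta_0$.
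\end{enumerate}
\end{proposition}

\begin{remark}
Part 3 recovers the local power of $RS^*_\delta$ with no further identification condition. If instruments satisfying Assumption 7(a) exist, the same power is obtained with $\Theta=\mathbb R^d$.
\end{remark}

\begin{remark}
The bound in part 2 treats the unit variances as unknown. For fixed $\lambda_0\ne0$, a test that relies on their equality can be more powerful when they are equal. I claim no optimality for bounded $T$, although Proposition 2 still gives the power. For instance, if $\hat\varepsilon'\mu_j=o(L)$ for $j\le d$ and $\sigma_i=\sigma$, then $K=0$. Since $\hat\varepsilon'\varepsilon=\hat\varepsilon'\hat\varepsilon$, it follows that $\varphi=\zeta'\lim(\hat\varepsilon'\hat\varepsilon/L)\zeta/\sigma^2$ for any $T$.
\end{remark}

\section{The Test Statistics}

The same partition and permutations are used for every $\theta$. The quantities $q_j$, $A_j$ and $\hat K$ do not depend on $r$, so each permutation requires only the forms in \eqref{score}. No determinant or bias estimate is needed. The exact test does require a search over $\mathcal C$. When asymptotic validity is enough, the search can be dropped.

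\begin{cor}
Under the conditions of Proposition 2, $RS^0(\tilde\theta)=RS^0(\theta_0)+o_p(1)$ for every estimator with $\tilde\theta-\theta_0=O_p(L^{-1/2})$.
\end{cor}

Under Assumption 7(a), one such estimator is $\tilde\theta=(R'JHH'JR)^{-1}R'JHH'JY$. In Lee's setting one can take $\tilde\eta=0$ and the within estimator of $\beta$. Then $G_j=W_{jL}$, so the computational simplicity of her test is retained.

\section{Analytical illustration}

Let $p=k_1=1$, and arrange an even number of units in isolated pairs. Let $z_{it}=\varepsilon_{it}$ and $\xi_{it}$ be standard normal, and let $X_{1nt}=X_{2nt}$ have entries $x_{it}=\pm1$ with equal probabilities. All these variables are independent. Partners $i$ and $i'$ give each other the weight
\[
w=\{7+\tanh(z_{it}+z_{i't})\}/8\in(3/4,1),
\]
and all other weights are zero. Take $\beta_0=1$, $f=1_L$ and $\gamma_0=\rho_0=0$, and generate period 0 by the same equations. The weights are bounded, Lipschitz and of finite range, as Lee (2022) requires.

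\begin{proposition}
Fix $\lambda_0\in(0,1/2]$ and let $n,T\to\infty$. Under $H_0$, $RS^*_\delta/L$ converges in probability to a positive constant. Hence $RS^*_\delta$ rejects the true null with probability tending to one. In the same design, Propositions 1, 2 and 3(1)--(2) apply to the test \eqref{test} with $\Theta=\mathbb R^4$, $H=(W_{1L}X,W_{2L}X,W_{3L}X,X)$ and tuning as in Assumption 5.
\end{proposition}

This does not contradict Lee's proposition, which concerns shrinking $\eta_0$. It shows that a different statistic is needed once spatial dependence is fixed, however small it is.

\section{Conclusion}

Exogeneity of the weights in an SDPD model can be tested at a guaranteed level without restricting the spatial or dynamic coefficients, the length of the panel or the shape of the error distributions. The test has the same local power as the robust Rao's score test in the setting where that test is justified. The costs are auxiliary randomization and a search over a confidence set. Error variances that change over time are not covered, and I have not studied finite-sample power numerically.

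\section*{Reference}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bera, A.K., Do\u{g}an, O., Ta\c{s}p\i nar, S. (2018). Simple tests for endogeneity of spatial weights matrices. \textit{Regional Science and Urban Economics}, 69: 130--142.

Bera, A.K., Yoon, M.J. (1993). Specification testing with locally misspecified alternatives. \textit{Econometric Theory}, 9: 649--658.

Berger, R.L., Boos, D.D. (1994). P values maximized over a confidence set for the nuisance parameter. \textit{Journal of the American Statistical Association}, 89: 1012--1016.

Chaudhuri, S., Zivot, E. (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. \textit{Journal of Econometrics}, 164: 239--251.

Cheng, W., Lee, L.-f. (2017). Testing endogeneity of spatial and social networks. \textit{Regional Science and Urban Economics}, 64: 81--97.

Dufour, J.-M. (1990). Exact tests and confidence sets in linear regressions with autocorrelated errors. \textit{Econometrica}, 58: 475--494.

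Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. \textit{Journal of Econometrics}, 133: 443--477.

Guo, W., Toulis, P., Wang, Y. (2026). Finite-sample valid permutation inference under multi-way clustering. arXiv:2601.08610.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \textit{Annals of Mathematical Statistics}, 23: 169--192.

Kelejian, H.H., Prucha, I.R. (2001). On the asymptotic distribution of the Moran I test statistic with applications. \textit{Journal of Econometrics}, 104: 219--257.

Kuersteiner, G.M., Prucha, I.R. (2020). Dynamic spatial panel models: networks, common shocks, and sequential exogeneity. \textit{Econometrica}, 88: 2109--2146.

Lee, J. (2022). Testing endogeneity of spatial weights matrices in spatial dynamic panel data models. arXiv:2209.05563.

Li, L., Yang, Z. (2020). Estimation of fixed effects spatial dynamic panel data models with small T and unknown heteroskedasticity. \textit{Regional Science and Urban Economics}, 81: 103520.

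Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In U. Grenander (ed.), \textit{Probability and Statistics}. Wiley.

Picchetti, P. (2026). Randomization inference for dynamic causal effects in short panels with autoregressive instruments. arXiv:2610.19075.

Qu, X., Lee, L.-f. (2015). Estimating a spatial autoregressive model with an endogenous spatial weight matrix. \textit{Journal of Econometrics}, 184: 209--232.

Qu, X., Lee, L.-f., Yu, J. (2017). QML estimation of spatial dynamic panel data models with endogenous time varying spatial weights matrices. \textit{Journal of Econometrics}, 197: 173--201.

Spector, A., Barber, R.F., Cand\`es, E. (2025). Mosaic inference on panel data. arXiv:2506.03599.

Steele, J.M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \textit{Annals of Statistics}, 14: 753--758.

van der Vaart, A.W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.

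Yang, Z. (2018). Unified M-estimation of fixed-effects spatial dynamic models with short panels. \textit{Journal of Econometrics}, 205: 423--447.
\par}

\section*{Appendix}

\subsection*{1. Proposition 1 proof}

Condition on $\mathcal Z$ and the partition, and put $\xi^r=\pi_r\xi$. Let $\pi_*$ be a further independent uniform draw from $\Pi$. By Assumption 1, $(\xi^0,\dots,\xi^N)$ has the law of $(\pi_*\xi,\pi_1\pi_*\xi,\dots,\pi_N\pi_*\xi)$. The $N+1$ matrices here are iid and independent of $\xi$. Hence $(\xi^0,\dots,\xi^N)$ is exchangeable.

Under $H_0$, $U(\theta_0)=f+\xi$. By \eqref{id}, $\pi_re(\theta_0)=J\xi^r$ and $FU(\theta_0)=f+F\xi^r$ for every $r$. Also, $\hat\Sigma$ is unchanged when $e$ is replaced by $\pi_re$. So $(g^r(\theta_0),t^r(\theta_0))$ is the same function of $\xi^r$ for every $r$, and $\hat\Omega(\theta_0)$ is symmetric in $\xi^0,\dots,\xi^N$. The sequences $\|g^r(\theta_0)\|$ and $RS^r(\theta_0)$ are therefore exchangeable. This gives $\Pr\{p_k(\theta_0)\le u\}\le u$ for $k=1,2$ and $u\ge0$.

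If $p^*\le\alpha$, then either $\theta_0\notin\mathcal C$ or $p_2(\theta_0)\le\alpha-\alpha_n$. These events have probabilities at most $\alpha_n$ and $\alpha-\alpha_n$. \qed

\subsection*{2. Auxiliary lemmas}

Assumptions 2--6 hold in this subsection, and $\sqrt L\,\delta_0\to\zeta$. Every subsequence has a further subsequence along which the assumed bounds and limits hold almost surely. By dominated convergence, I may therefore treat $\mathcal Z$ as nonrandom. The moments $H'\pi_re$ have the form \eqref{score} with $G_j=0$ and $x_j$ a column of $H$, so the bounds below cover them too. Note that $L^{-1/2}\le\tau\to0$.

Products of UB matrices are UB, and UB matrices are bounded operators for $\|\cdot\|$ and $|\cdot|_4$. By a Neumann series, $S(\eta)^{-1}$ is UB on a closed ball $\mathcal N$ of fixed radius around $\theta_0$. Since $\partial G_j/\partial\theta_k=G_jG_k$, the matrices $G_j,\widetilde\Gamma_j,A_j,M_j$ and their derivatives of any fixed order are UB on $\mathcal N$. For $a$ and $B$ independent of $\xi$, and conditionally on them,
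\begin{equation}\label{mom}
E(a'\xi)^2\le C\|a\|^2,\qquad E\,\xi'B\xi=\tr(B\Sigma),\qquad \Var(\xi'B\xi)\le C\|B\|_F^2 .
\end{equation}

Put $B_j=JG_jF+A_j$. By \eqref{id},
\begin{equation}\label{rep}
s^0_j(\theta)=x_j'JU+U'B_jU,\qquad s_j^r(\theta_0)=\mu_j'J\pi_rV+(\pi_rV)'B_j(\pi_rV).
\end{equation}
Let $O=J_TOJ_T$ be a $T\times T$ matrix. Its average over simultaneous permutations of rows and columns is $\tr(O)J_T/(T-1)$. Its average over independent permutations of rows and columns is zero. Apply this to the submatrices of $Q(G_j-I_T\otimes\widetilde\Gamma_j)Q$ for units outside the pilot group, and recall that $J$ annihilates the pilot coordinates. This gives the first identity below. The second follows from \eqref{id}, and the third from $\pi\Sigma\pi'=\Sigma$:
\begin{equation}\label{cen}
E_\pi[\pi'A_j\pi]=0,\qquad E_\pi[\pi'B_j\pi]=0,\qquad \tr(B_j\Sigma)=0 .
\end{equation}
These identities hold for all $\theta$, and hence also for derivatives in $\theta$. The definition of $\Gamma_j$ gives $\tr(M_j\Sigma)=0$.

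\begin{lemma}
Let $a\in\mathbb R^L$ be fixed. With expectations taken over the partition,
\begin{gather*}
E\|(J_L-J)a\|^2+E\|(F-I_L+J_L)a\|^2\le C\tau\|a\|^2,\qquad E|Fa|_4^4\le C|a|_4^4,\\
\|Q-J\|_F^2+\|F-P\|_F^2\le C\tau L,\qquad E\|B_j-M_j\|_F^2\le C\tau L\ \text{ at }\theta_0 .
\end{gather*}
Moreover, $\|B_j\|^2\le C\tau L$ and $\|B_j\|_F^2\le CL$ on $\mathcal N$, and likewise for the derivatives of $B_j$.
\end{lemma}

\begin{proof}
The projection $J_n-C_n$ has rank $n_0+b-1\le2\tau n$ and annihilates $1_n$. By symmetry its expectation is $(n_0+b-1)J_n/(n-1)$. This bounds $E\|(J_L-J)a\|^2$.

Next, $F-I_L+J_L=J_T\otimes1_n(1_0/n_0-1_n/n)'$. The pilot mean of $a_{1t},\dots,a_{nt}$ is unbiased for their overall mean and has variance at most $\sum_ia_{it}^2/(nn_0)$. So the second expectation is at most $\|a\|^2/m$. By Jensen's inequality, $|Fa|_4^4$ is at most $C|a|_4^4$ plus $C$ times the pilot average of $a_{it}^4$. That average has expectation $|a|_4^4$.

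Directly, $\|Q-J\|_F^2=(T-1)(n_0+b)$ and $\|F-P\|_F^2=(T-1)n/n_0$. The bounds on the norms of $B_j$ follow, because $B_j-JG_j(F-P)$ is UB.

Finally, $M_j=QG_jP+Q(G_j-I_T\otimes\Gamma_j)Q$. It arises from $B_j$ by replacing $(\widetilde\Gamma_j,F,J)$ with $(\Gamma_j,P,Q)$. Two given units share a group with probability at most $2m/n$, and $(T-1)\widetilde\Gamma_{j,ii'}^2\le\|G_j[i,i']\|_F^2$. Hence $E\|J_T\otimes(\widetilde\Gamma_j-\Gamma_j)\|_F^2\le(2m/n)\|G_j\|_F^2\le C\tau L$. The other two replacements were bounded above.
\end{proof}

\begin{lemma}
Fix the partition, vectors $a,u$ and UB matrices $A,A_*$. For $\pi$ uniform on $\Pi$, both $a'\pi u$ and $(\pi a)'A(\pi u)$ have variance at most $C\tau L^2|a|_4^2|u|_4^2$. The variance of $\tr(A_*\pi'A\pi)$ is at most $C\tau L^2$.
\end{lemma}

\begin{proof}
Let $\pi$ and $\tilde\pi$ differ in one group only. Only terms with an index in that group change. So each function changes by at most $\sum_l\{k_l(\pi)+k_l(\tilde\pi)\}$, summed over the $mT$ observations of the group, where respectively
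\[
k_l=|a|_l|\pi u|_l,\qquad k_l=|\pi a|_l(|A||\pi u|)_l+|\pi u|_l(|A'||\pi a|)_l,\qquad k_l=C .
\]
Absolute values are entrywise. The Efron--Stein inequality (Steele, 1986) bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable. With the Cauchy--Schwarz inequality it gives the bound $2mT\,E\sum_{l=1}^Lk_l^2$. The last sum is at most $CL|a|_4^2|u|_4^2$ in the first two cases and $CL$ in the third. Finally, $mT\le\tau L$.
\end{proof}

\begin{lemma}
(i) Let $\Delta_r=L^{-1}\sup_{\mathcal N}\|\partial s^r/\partial\theta'\|$. Then $N^{-1}\sum_{r=1}^N\Delta_r^2=O_p(\tau)$. Under Assumption 7, the same holds for $g^r$ with the supremum taken over the convex hull of $\Theta$.

(ii) With probability tending to one, uniformly on $\mathcal N$,
\begin{align*}
\|s^0(\theta)-s^0(\theta_0)+LD_n(\theta-\theta_0)\|&\le L\|\theta-\theta_0\|\{O_p(\sqrt\tau)+C\|\theta-\theta_0\|\},\\
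\|\hat D(\theta)-D_n\|&\le O_p(\sqrt\tau)+C\|\theta-\theta_0\| .
\end{align*}
\end{lemma}

\begin{proof}
(i) The vectors $Y$ and $R_j$ have $|\cdot|_4=O_p(1)$ and are independent of the partition. By Lemma 1, $FY$ and $FR_j$ also have $|\cdot|_4=O_p(1)$. Hence so do $e$, $q_j$ and their derivatives, uniformly on $\mathcal N$.

Each derivative of \eqref{score} is thus a finite sum of terms of the first two types in Lemma 2. It has mean zero over $\pi_r$ by \eqref{id} and \eqref{cen}. Its second moment given the data and the partition is therefore $O_p(\tau L^2)$, uniformly on $\mathcal N$. The Sobolev inequality
\[
\sup_{\mathcal N}|\phi|^2\le C\sum_{|\kappa|\le d}\int_{\mathcal N}|\partial^\kappa\phi|^2
\]
shows that the conditional mean of $\Delta_r^2$ is $O_p(\tau)$. Markov's inequality gives the claim. Under 7(b) the same argument works on $\Theta$. Under 7(a) the derivative of $g^r$ is constant in $\theta$.

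(ii) With probability tending to one, $\|\xi\|^2\le CL$. By Lemma 1, the squared norms of $Y,R_j,FY,FR_j$ are also at most $CL$ with probability tending to one. On that event the second derivatives of $s^0/L$ and the first derivatives of $\hat D$ are bounded by $C$ on $\mathcal N$. It remains to show that, at $\theta_0$, both $-L^{-1}\partial s^0/\partial\theta'$ and $\hat D$ equal $D_n+O_p(\sqrt\tau)$.

Differentiate the first formula in \eqref{rep}. Using $f'B_j=0$, $B_jf=JG_jf$ and $R_k=\mu_k+G_kV$ gives
\[
\partial_ks_j^0(\theta_0)=(\partial_kx_j+G_jG_kf)'JV+V'(\partial_kB_j)V-\{\mu_j'J+V'(B_j+B_j')\}(\mu_k+G_kV).
\]
Here $\|V-\xi\|\le C$. By \eqref{mom}, \eqref{cen} and Lemma 1, the first two terms are $O_p(\sqrt L)$. The last product equals $\mu_j'J\mu_k+\tr[(B_j+B_j')G_k\Sigma]+O_p(\sqrt\tau L)$. By Lemma 1, replacing $(J,B_j)$ with $(J_L,M_j)$ changes this by $O_p(\sqrt\tau L)$. This proves the first claim.

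For the second, Lemma 1 shows that $q_j-\mu_j-G_jP\xi$ and $e-Q\xi$ have norm $O_p(\sqrt{\tau L})$. Since $P$ commutes with $\Sigma$, \eqref{mom} and Lemma 1 give
\[
q_j'Jq_k=\mu_j'J_L\mu_k+\tr(PG_j'QG_k\Sigma)+O_p(\sqrt\tau L).
\]
For a nonrandom UB matrix $A$, write $\tr(A\hat\Sigma)=e'(I_T\otimes\operatorname{diag}(k_i))e$ with the bounded numbers $k_i=\tr(A[i,i])/(T-1)$. Replacing $e$ by $Q\xi$ and using \eqref{mom} gives $\tr(A\hat\Sigma)=\tr(A\Sigma)+O_p(\sqrt\tau L)$. The identity $M_j'=QM_j'+PG_j'Q$ completes the proof.
\end{proof}

I use Theorem 1 of Kelejian and Prucha (2001) in the following form. Let the $\xi_l$ be independent and centered, with uniformly bounded absolute moments of some order above four. Let $A$ be symmetric and UB, and let $|a|_4\le C$. If the variance of $a'\xi+\xi'A\xi$ is at least $cL$, its standardized version converges to $N(0,1)$. By the Cram\'er--Wold device, a vector of such forms, centered and divided by $\sqrt L$, is asymptotically normal whenever its covariance matrix converges. The next lemma follows the two-permutation method of Hoeffding (1952).

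\begin{lemma}
Let $z^r=L^{-1/2}\bar s(\pi_r\xi)$.

(i) $L^{-1/2}s^0(\theta_0)=z^0+\Psi\zeta+o_p(1)$, and $E\|L^{-1/2}s^r(\theta_0)-z^r\|^2\le C\tau$ for $r\ge1$.

(ii) $z^0\xrightarrow{d}N(0,\Upsilon)$. The empirical distribution of $z^1,\dots,z^N$ converges weakly in probability to $N(0,\Upsilon)$, and $N^{-1}\sum_{r=1}^Nz^rz^{r\prime}\xrightarrow{p}\Upsilon$.
\end{lemma}

\begin{proof}
(i) Let $\tilde z^r$ be $L^{-1/2}$ times the second formula in \eqref{rep}, with $\xi$ in place of $V$. Given the partition and $\pi_r$, the vector $\pi_r\xi$ has the law of $\xi$. Since $\tr[(B_j-M_j)\Sigma]=0$, \eqref{mom} and Lemma 1 give $E\|\tilde z^r-z^r\|^2\le C\tau$.

Replacing $\xi$ by $V$ adds $\mu_j'\pi_rJ\varepsilon\delta_0$ to $\sqrt L\tilde z^r_j$. It also adds terms whose second moment is at most $C\|B_j\|^2\le C\tau L$. For $r=0$, the first addition is $\sqrt L\{(\Psi\zeta)_j+o_p(1)\}$ by Lemma 1. For $r\ge1$, it has mean zero by \eqref{id} and variance at most $C\tau L$ by Lemma 2.

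(ii) Given the partition and $\pi_1$, both $z^0$ and $z^1$ have mean zero and variance $\Upsilon_n$. Let $\Xi$ be their conditional cross covariance. Let $\Sigma_3$ and $\Sigma_4$ be the diagonal matrices of third and fourth cumulants of $\xi$, and let $\dg$ extract the diagonal as a vector. For symmetric $A$ and $A_*$, the covariance of $a'\xi+\xi'A\xi$ and $a_*'\xi+\xi'A_*\xi$ is
\[
a'\Sigma a_*+2\tr(\Sigma A\Sigma A_*)+a'\Sigma_3\dg A_*+(\dg A)'\Sigma_3a_*+(\dg A)'\Sigma_4\dg A_* .
\]
For $z^1_k$, take $a_*=\pi_1'J_L\mu_k$ and $A_*=\pi_1'(M_k+M_k')\pi_1/2$, so that $\dg A_*=\pi_1'\dg M_k$. By Lemma 2, each entry of $\Xi$ has variance $O(\tau)$ over $\pi_1$.

By \eqref{id} and \eqref{cen}, $\tilde z^1$ has mean zero given $\xi$ and the partition. The mean of $\Xi$ over $\pi_1$ is therefore $E[z^0(z^1-\tilde z^1)'\mid\text{partition}]=O_p(\sqrt\tau)$. Thus $\Xi\xrightarrow{p}0$.

Apply the central limit theorem above conditionally, along subsequences on which $\Xi\to0$ almost surely. It shows that $(z^0,z^1)$ converges to two independent $N(0,\Upsilon)$ vectors. For distinct $r,r'\ge1$, the pair $(z^r,z^{r'})$ has the law of $(z^0,z^1)$. Hence, for bounded continuous $\phi$, the average $N^{-1}\sum_r\phi(z^r)$ has the required limiting mean and a variance tending to zero.

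Finally, $\|z^1\|^2$ converges in law, and its mean converges to the mean of the limit. It is therefore uniformly integrable, and truncation gives the convergence of second moments.
\end{proof}

\begin{lemma}
Under Assumption 7, with probability tending to one,
\begin{equation}\label{low}
\|g^0(\theta)\|\ge cL\|\theta-\theta_0\|-O_p(\sqrt L)\qquad\text{uniformly on }\Theta .
\end{equation}
Moreover, if $X'J_LX\ge cLI_{k_1}$, there is a constant $\epsilon_1>0$ such that the UB and separation conditions of 7(b) hold whenever $\sup_\Theta\|\eta-\eta_0\|\le\epsilon_1$.
\end{lemma}

\begin{proof}
By the bounds in Lemma 4(i), $g^0(\theta_0)=O_p(\sqrt L)$. Under 7(a), $g^0(\theta)-g^0(\theta_0)=-H'JR(\theta-\theta_0)$. By \eqref{mom} and Lemma 1, $H'JR=H'J_L(\mu_1,\dots,\mu_d)+o_p(L)$. This gives \eqref{low}.

Now let $g^0=s^0_\theta$. Lemma 3(ii) and the nonsingularity of $D_\theta$ give \eqref{low} for $\|\theta-\theta_0\|\le\epsilon_2$, where $\epsilon_2>0$ does not depend on $\Theta$. Under 7(b), separation and the boundedness of $\Theta$ give it elsewhere.

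For the last claim, take $\epsilon_1$ below the radius of $\mathcal N$, which gives the UB condition. The $\beta$ rows of $s^0_\theta$ are $X'JU(\theta)$. If $\|\theta-\theta_0\|\ge\epsilon_2$, then $\|\beta-\beta_0\|\ge\epsilon_2-\epsilon_1$. With probability tending to one, these rows then have norm at least $L\{c(\epsilon_2-\epsilon_1)-C\epsilon_1\}-O_p(\sqrt L)$. The expression in braces is positive for small $\epsilon_1$. Together with the local bound, this gives separation.
\end{proof}

\subsection*{3. Proposition 2 and Corollary 1 proof}

\emph{Step 1: $\mathcal C$ is small.} Let $N\alpha_n\ge2$ and $\theta\in\mathcal C$. At least $N\alpha_n/2$ indices $r\ge1$ have $\|g^r(\theta)\|\ge\|g^0(\theta)\|$. By Lemmas 3(i) and 4(i),
\[
\frac{\alpha_n}2\|g^0(\theta)\|^2\le\frac1N\sum_{r=1}^N\|g^r(\theta)\|^2\le O_p(L)+O_p(\tau)L^2\|\theta-\theta_0\|^2 ,
\]
where the $O_p$ terms do not depend on $\theta$. Combining this with \eqref{low} and $\tau/\alpha_n\to0$ gives
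\[
\sup_{\theta\in\mathcal C}\|\theta-\theta_0\|=O_p\big((L\alpha_n)^{-1/2}\big).
\]

\emph{Step 2: $\Pr(\theta_0\in\mathcal C)\to1$.} By Assumption 7, some coordinate of $g^r$ has the form $a'\pi_re$ with $\|J_La\|^2\ge cL$. Pass to a subsequence on which $a'J_L\Sigma J_La/L$ converges to a positive limit and $a'J_L\varepsilon/L$ converges. Apply Lemma 4 to this coordinate. For each $C$, the fraction of indices with $\|g^r(\theta_0)\|\ge C\sqrt L$ exceeds a positive constant with probability tending to one. Since $g^0(\theta_0)=O_p(\sqrt L)$ and $\alpha_n\to0$, the claim follows.

\emph{Step 3: the statistics are asymptotically constant near $\theta_0$.} Fix $C_1$ and let $\mathcal B=\{\theta:\|\theta-\theta_0\|\le C_1(L\alpha_n)^{-1/2}\}$. Its radius is $o(\sqrt\tau)$, because $L^{-1}\le\tau^2$. By Lemma 3(ii), uniformly on $\mathcal B$,
\[
\hat K=K+o_p(1),\qquad(-\hat K,I_p)D_n=(-\hat K,I_p)(D_n-\hat D)=O_p(\sqrt\tau).
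\]
Put $y^r=(-K,I_p)z^r$. Lemmas 3 and 4(i) now give
\begin{align*}
\sup_{\mathcal B}\|t^0(\theta)-y^0-\Lambda\zeta\|&=o_p(1)+O_p\big(\sqrt{\tau/\alpha_n}\big)=o_p(1),\\
\frac1N\sum_{r=1}^N\sup_{\mathcal B}\|t^r(\theta)-y^r\|^2&=o_p(1)+O_p(\tau/\alpha_n)=o_p(1).
\end{align*}
By Lemma 4(ii), $\hat\Omega\xrightarrow{p}\Omega$ uniformly on $\mathcal B$. Hence, uniformly on $\mathcal B$,
\[
RS^0(\theta)=(y^0+\Lambda\zeta)'\Omega^{-1}(y^0+\Lambda\zeta)+o_p(1),
\]
and the leading term converges to $\chi^2_p(\varphi)$. This also proves Corollary 1.

\emph{Step 4: the $p$-value.} Step 3 also gives $N^{-1}\sum_{r=1}^N\sup_{\mathcal B}|RS^r(\theta)-y^{r\prime}\Omega^{-1}y^r|=o_p(1)$. The empirical distribution function of the $y^{r\prime}\Omega^{-1}y^r$ converges in probability to $\mathsf F_p$. The convergence is uniform because $\mathsf F_p$ is continuous. Therefore
\[
\sup_{\mathcal B}\big|p_2(\theta)-1+\mathsf F_p(RS^0(\theta_0))\big|=o_p(1).
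\]
By Steps 1 and 2, the event $\theta_0\in\mathcal C\subset\mathcal B$ has limiting probability arbitrarily close to one when $C_1$ is large. This gives the expansion of $p^*$. Its limit law is continuous, so the rejection probability converges as stated. \qed

\subsection*{4. Proposition 3 proof}

\emph{Part 1.} Since $P$ has rank $n$, $\|M_j-\dot G_j\|_F^2\le Cn=o(L)$. Each $\tr\dot G_j[i,i]$ is bounded, so $\tr[\dot G_j(I_T\otimes\Gamma_k)]=O(n)=o(L)$. Under normality, $L\Upsilon_{n,jk}=\sigma^2\mu_j'J_L\mu_k+\sigma^4\tr[(M_j+M_j')M_k]$. Together with $\|\hat\varepsilon-J_L\varepsilon\|^2=o(L)$, these facts give
\begin{equation}\label{info}
(D_n,\Psi_n)=\sigma^2\mathcal J_n+o(1),\qquad\Upsilon_n=\sigma^4\mathcal J_n+o(1).
\end{equation}
This derivation does not use Assumption 6. With that assumption, $\mathcal J_n$ converges, $K=\mathcal J_{\delta\theta}\mathcal J_{\theta\theta}^{-1}$, $\Lambda=\sigma^2\mathcal J^*$ and $\Omega=\sigma^4\mathcal J^*$. The claim follows.

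\emph{Part 2.} For $\zeta\in\mathbb R^p$, put $h=-K'\zeta$. Write $G_h=\sum_{j\le d}h_jG_j$, and define $\Gamma_h$, $\dot G_h$ and $\mu_h$ likewise. Consider the alternative
\[
\delta=\frac\zeta{\sqrt L},\qquad\theta=\theta_0+\frac h{\sqrt L},\qquad\tilde f=f-\frac{(I_L-J_L)(\varepsilon\zeta+\mu_h)}{\sqrt L},\qquad\sigma_i=\sigma\exp\Big(-\frac{\Gamma_{h,ii}}{\sqrt L}\Big).
\]
The vector $\tilde f$ is again a two-way effect. If $\zeta'\mathcal J^*\zeta=\varphi_0$ and $C_0$ is large, this alternative lies in $\mathcal A_n$.

Put $u=U(\theta_0)-f$, $a=J_L(\varepsilon\zeta+\mu_h)$ and $\mathsf E=\exp(I_T\otimes\Gamma_h/\sqrt L)$. Define $O$ by $I_L-O/\sqrt L=\mathsf E(I_L-G_h/\sqrt L)$. Then $\|O-\dot G_h\|\le C/\sqrt L$ and $\|\mathsf Ea-a\|\le C$. The log likelihood ratio against the null point is
\[
\log\det(I_L-O/\sqrt L)-\frac{\|u-(\mathsf Ea+Ou)/\sqrt L\|^2-\|u\|^2}{2\sigma^2}.
\]
Under the null, $u\sim N(0,\sigma^2I_L)$. Expand the log determinant to second order and apply \eqref{mom}. The ratio becomes
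\[
\frac{a'u+u'\dot G_hu-\sigma^2\tr\dot G_h}{\sigma^2\sqrt L}-\frac{\|a\|^2/\sigma^2+\tr[(\dot G_h+\dot G_h')\dot G_h]}{2L}+o_p(1).
\]
The first fraction is linear in $\zeta$ and asymptotically normal. Its variance is twice the second fraction, and it converges to $(h',\zeta')\mathcal J(h',\zeta')'=\zeta'\mathcal J^*\zeta$. So this family is locally asymptotically normal with information $\mathcal J^*$.

In such a family, every pointwise limit of power functions is a power function in the experiment that observes $N(\zeta,\mathcal J^{*-1})$ (van der Vaart, 1998, Theorems 9.4 and 15.1). Apply this along subsequences, to zero and a countable dense subset of the ellipsoid $\zeta'\mathcal J^*\zeta=\varphi_0$. Power functions in the limit experiment are continuous. By the Neyman--Pearson lemma, the $\chi^2$ test maximizes average power when $\mathcal J^{*1/2}\zeta$ is uniform on the sphere. Its power there is $\mathcal P(\varphi_0)$, which proves the upper bound.

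For attainment, take any sequence from $\mathcal A_n$, and a subsequence on which $\sqrt L\delta$ converges. The perturbation preserves Assumptions 2--4. It changes $D_n$, $\Upsilon_n$, $\Psi_n$ and $H'J_L\mu/L$ by $o(1)$. With the standardized errors held fixed, it changes $Y$ by $O_p(1)$ in Euclidean norm. Under 7(b) it thus changes $g^0$ by $o_p(L)$ uniformly on $\Theta$. So Assumptions 6 and 7 persist with the same limits, and Proposition 2 gives the power $\mathcal P(\varphi_0)$.

\emph{Part 3.} In Lee's setting the $\xi_{it}$ are iid normal and independent of $\mathcal Z$, which gives Assumptions 1 and 3. Her lattice and distance cutoff bound the number of neighbors of each unit. With her bound on row sums, the $W_{jL}$ are therefore UB. So is $S(\eta_0)^{-1}$, because $\eta_0\to0$. The within estimator of the stable $Z$ equation is consistent as $T\to\infty$, so $|\hat\varepsilon-J_L\varepsilon|_4=o_p(1)$ column by column. Assumption 4 follows, and hence so does \eqref{info}.

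The $W_{jL}$ have zero diagonals, and $\|G_j-W_{jL}\|\to0$. Hence $\|\Gamma_j\|\to0$ and $\tr G_j=o(L)$. The $(\theta,\delta)$ block of the negative Hessian of her concentrated log likelihood has entries $R_j'J_LR_k/\sigma^2+\tr(G_jG_k)$, where $R_j$ is a column of $\varepsilon$ for $j>d$. By \eqref{mom}, this block divided by $L$ is $\mathcal J_n+o_p(1)$. By her law of large numbers (Lee, 2022, Proposition 2), it converges in probability to the same block of her information matrix. With \eqref{info}, this gives Assumption 6.

By her equation (8), the cross information between $(\theta,\delta)$ and the remaining parameters vanishes when $\delta_0\to0$ and $\tr G_1=o(L)$. The matrix in \eqref{phi2} is therefore the Schur complement $\mathcal J^*$, computed by eliminating first $\beta$ and then $\eta$. Thus $\varphi=\varphi_2$. Her Assumption 4 gives $X'J_LX\ge cLI_{k_1}$, so Lemma 5 gives 7(b). \qed

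\subsection*{5. Proposition 4 proof}

Observations are iid across pairs and periods. So sample second moments after two-way demeaning converge to population covariances. Label a pair $1,2$ and suppress $t$. Write $\lambda=\lambda_0$, $u=(1-\lambda^2w^2)^{-1}$ and $k_i=1+x_i+\xi_i$. Under $H_0$,
\[
y_1=u(k_1+\lambda wk_2),\qquad o:=wy_2=wu(k_2+\lambda wk_1).
\]
Let $\tilde o$ be the residual of the population regression of $o$ on $(1,x_1)$. Put $v=\Var\tilde o$ and $\bar w=Ew^2>9/16$. Then $v\ge E\Var(o\mid z,x)\ge\bar w$. Also
\[
a:=\operatorname{Cov}(\varepsilon_1,o)=E\frac{\varepsilon_1w}{1-\lambda w}>0,\qquad
b_0:=\operatorname{Cov}(\xi_1,o)=\lambda\bar w+\lambda^3E[w^4u].
\]
The first is positive because $w$ is strictly increasing in $\varepsilon_1$. The second lies between $\lambda\bar w$ and $\lambda\bar w+\frac43\lambda^3\bar w$.

The population version of Lee's restricted residual is $\lambda\tilde o+\xi_1$, with variance $\varsigma=1+2\lambda b_0+\lambda^2v$. The two time-lagged regressors have a nonsingular covariance matrix and are independent of all current variables, so they drop out of the adjustment. Her bias corrections tend to zero. With the blocks taken from the matrix $I(\tilde\theta)$ of her Section 5, the probability limits are
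\[
C_\delta\to\frac{\lambda a}\varsigma,\quad C_\lambda\to\frac{\lambda v+b_0}\varsigma,\quad I_{\delta\cdot\omega}\to\frac1\varsigma,\quad I_{\delta\lambda\cdot\omega}\to\frac a\varsigma,\quad I_{\lambda\cdot\omega}\to\frac{v+\varsigma\bar w}\varsigma .
\]
Her adjusted score $C^*_\delta=C_\delta-I_{\delta\eta\cdot\omega}I_{\eta\cdot\omega}^{-1}C_\eta$ therefore converges to
\[
\frac{a(\lambda\varsigma\bar w-b_0)}{\varsigma(v+\varsigma\bar w)} .
\]
Since $\varsigma-1\ge3\lambda^2\bar w$, we have $\lambda\varsigma\bar w-b_0\ge\lambda^3\bar w(3\bar w-4/3)>0$. The variance term of $RS^*_\delta$ converges to $\{1-a^2/(v+\varsigma\bar w)\}/\varsigma$, which is positive because $a^2\le v$. Hence $RS^*_\delta/L$ has a positive limit.

For the new test, Assumptions 1--4 hold, since $\lambda W_{1L}$ has row and column sums at most $1/2$. As before, $\|\hat\varepsilon-J_L\varepsilon\|^2=o_p(L)$. The matrices $\mathcal J_n$ and $H'J_L(\mu_1,\dots,\mu_4)/L$ converge by the law of large numbers. After reordering, the second limit is block diagonal. Its blocks are the cross covariances of $(wx_2,x_1)$ with $(o,x_1)$ and of $(x_1,wx_2)$ with $(y_1,o)$:
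\[
\begin{pmatrix}E[w^2u]&0\\ \lambda E[w^2u]&1\end{pmatrix},\qquad
\begin{pmatrix}E[u]&\lambda E[w^2u]\\ \lambda E[w^2u]&E[w^2u]\end{pmatrix}.
\]
Both have determinant $E[w^2u]>0$, so Assumption 7(a) holds.

The variable $\varepsilon_1-\varepsilon_2$ is independent of all weights and all $x_{it}$, but it is correlated with $\varepsilon_1$. Hence $\lim\mu'J_L\mu/L$ is nonsingular. The trace part of $\mathcal J$ is positive semidefinite, so $\mathcal J$ is nonsingular too. By \eqref{info}, Assumption 6 holds. \qed

\end{document}
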